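# Regret and Convergence to Nash Equilibrium in Games: The Optimal Trade-off

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much regret learning dynamics must incur in order to converge to a Nash equilibrium in general finite games. Monnot and Piliouras showed that average regret $\epsilon$ against arbitrary opponents is compatible with convergence to an $\epsilon$-Nash equilibrium in self-play. We construct uncoupled dynamics whose mixed strategies converge almost surely to an exact Nash equilibrium, the best one in social cost. Against arbitrary opponents, their expected regret exceeds the bound of any given $O(\sqrt T)$ experts algorithm by only an additive constant.

In self-play, their realized swap regret is at most $f(T)+O(1)$ on every path, for any prescribed $f$ with $f(T)/\log T\to\infty$. We prove that $O(\log T)$ is impossible. More generally, for $N$ players and convergence rates up to $(\log\log t/\sqrt t)^{1/N}$, we find the optimal self-play regret up to a constant factor.

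**Keywords:** Game Theory; No-Regret; Nash Equilibrium; Last-Iterate Convergence

## 1. INTRODUCTION

An agent who plays a game repeatedly can ask two things of her learning rule. It should protect her against any opponent, and it should settle on an equilibrium when everyone uses it. Monnot and Piliouras [18, Theorem 2] proved that both can be had approximately. For every $\epsilon>0$, there are dynamics with average regret at most $\epsilon$ that converge in self-play to an $\epsilon$-Nash equilibrium with probability 1.

The two goals conflict because mixed equilibria are noisy. Players of matching pennies who sample independently from the exact equilibrium have regret of order $\sqrt{T\log\log T}$ infinitely often. To do better they must react to the realized play, and to converge they must react less and less. We ask what convergence costs in regret.

**Our results.** Against arbitrary opponents it costs at most a constant. Take any experts algorithm with an anytime regret bound $B(T)=O(\sqrt T)$. We obtain dynamics with expected regret $B(T)+O(1)$ that converge almost surely, in every finite game, to an exact best Nash equilibrium. The players need no cheap talk, no shared randomness and no prior knowledge of the costs.

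In self-play the cost depends on the speed of convergence. With $N$ players the trade-off is as follows.

| Distance to equilibrium at time $t$ | Optimal order of self-play regret |
|---|---|
| $o(1)$ | any $\omega(\log T)$, but not $O(\log T)$ |
| $(\log t)^{-a}$, $a>0$ | $(\log T)^{1+Na}$ |
| $t^{-a}$, $0<a<1/(2N)$ | $T^{Na}\log T$ |
| $(\log\log t/\sqrt t)^{1/N}$ | $\sqrt T$ |

The upper bounds (Theorem 3) hold for swap regret, on every path of play, together with the guarantee against arbitrary opponents. The lower bounds (Theorem 4) hold for external regret in one fixed $N$-player game, even if the players know that game in advance.

## 2. RELATED WORK

The dynamics of [18] explore the game, communicate the costs, compute an equilibrium and monitor the opponents. We keep this outline. We also borrow two devices from their result on coarse correlated equilibria: deterministic play that imitates a distribution, and a permanent switch to a no-regret algorithm. The earlier rules of [3, 5] combine no regret with convergence in restricted classes of games. The rules of [7, 11, 12] reach exact or approximate equilibria, without a regret guarantee against arbitrary opponents. Communication through play is studied in [14].

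The closest recent work is by Cheng, Sun and Feng [6], who refute a conjecture of [19]. For a known competitive $2\times2$ game they obtain $O(\sqrt T)$ regret and almost sure convergence, with the sharp rate for players who see only the date and the opponent's action count. Like us, they use small biases both to signal and to control counts. They measure the regret of the mixed strategies, and their rules recover after any finite history. We allow full memory and measure realized regret, as in [18], so neither result contains the other. Ours covers all finite games with private costs, and self-play regret down to the logarithmic threshold.

With expected cost vectors as feedback, self-play in general games admits logarithmic swap regret [2] and constant external regret [1, 17]. These results do not give convergence to Nash equilibrium. Theorem 4 shows that, for realized play, such small regret is incompatible with it.

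Several tools come from elsewhere. Balancing counts with a biased coin goes back to Efron [9]; see [8] for arbitrarily small biases. We analyze it with an exponential potential, as in [13]. Deterministic balancing is the subject of [20]. Our Lemma 6 is related to the trade-off between regret to the best expert and regret to the average [10]. Its proof stops a random walk at a square-root boundary, as in [15].

## 3. PRELIMINARIES

There are $N\ge2$ players. Player $i$ has a finite strategy set $S_i$ with $|S_i|\geq2$ and a cost function $c_i:S\to[0,1]$, where $S=\prod_iS_i$. Let $M=|S|$. A mixed profile $x$ induces a product distribution $\pi_x$ on $S$, and costs extend to $x$ by expectation. We write $e_s$ for a point mass, $|\cdot|_p$ for the $\ell_p$ norm, and $\|x-y\|=\sum_i|x_i-y_i|_1$. Distances between profiles use this last norm. All ties are broken lexicographically.

*Definition 1.* The *gap* of $x$ is $g(x)=\max_{i,\,a\in S_i}[c_i(x)-c_i(a,x_{-i})]$. The set of *Nash equilibria* is $\mathrm{NE}=g^{-1}(0)$. A *best* Nash equilibrium minimizes the social cost $W=\sum_ic_i$ over $\mathrm{NE}$.

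Note that $|g(x)-g(y)|\le\|x-y\|$.

*Definition 2.* Each player knows the strategy sets and her own index. After round $t$ she observes the realized profile $s^t$ and her cost vector $c_i(\cdot,s^t_{-i})$. A *learning rule* maps her past observations to a mixed strategy $x_i^t$, from which $s_i^t$ is drawn with fresh private randomness. *Arbitrary opponents* may use the whole past and may correlate their choices, but they do not see her current draw.

*Definition 3.* The *regret* of player $i$ is
$$R_i(T)=\max_{a\in S_i}\sum_{t\le T}\big[c_i(s^t)-c_i(a,s^t_{-i})\big].$$
Her *swap regret*, which is at least $R_i(T)$, is obtained by replacing $a$ with $\phi(s_i^t)$ and maximizing over maps $\phi:S_i\to S_i$.

*Definition 4.* An *experts algorithm with bound $B$* maps past loss vectors $\ell^1,\dots,\ell^{t-1}\in[0,1]^{S_i}$ to a distribution $p^t$ on $S_i$. For every loss sequence, every $T$ and every $a$, it satisfies $\sum_{t\le T}[\langle p^t,\ell^t\rangle-\ell^t(a)]\le B(T)$.

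*Definition 5.* For a positive function $\delta$, put
$$\psi(t)=\sqrt t\,\delta(t)^N,\qquad \lambda(t)=\log\big(\psi(t)^2\log t\big),\qquad r(t)=\frac{\lambda(t)}{\delta(t)^N}.$$
We call $\delta$ a *rate* if, for large $t$, $\delta$ is nonincreasing, $\psi$ is nondecreasing and $\psi(t)=\Omega(\log\log t)$. A rate is *vanishing* if it tends to 0.

For any rate, $\lambda\to\infty$ and $\lambda=O(\psi)$, so $r(t)=O(\sqrt t)$. For large $t$ we have $\delta(2t)^N\ge\delta(t)^N/\sqrt2$ and $\lambda(2t)\le\lambda(t)+2$. Hence, for large $t$,
$$r\text{ is nondecreasing},\qquad r(2t)\le2r(t),\qquad\delta(t)\le2\delta(2t).\tag{1}$$
We redefine $r$ to be constant on an initial interval, so that it is positive and nondecreasing everywhere.

A vanishing rate has $r(t)/\log t\to\infty$. Indeed, if $\delta(t)^N\ge t^{-1/4}$ then $\lambda(t)\ge\frac12\log t$, and otherwise $r(t)\ge t^{1/4}$.

We use two published inequalities.

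**THEOREM 1** (Hoeffding [16]). *If $X$ is binomial with parameters $w$ and $p$, then $\mathbb P(|X-wp|\ge wu)\le2e^{-2wu^2}$ for all $u>0$.*

**THEOREM 2** (Łojasiewicz; see [4, Corollary 2.6.7]). *Let $f\ge0$ be a continuous semialgebraic function on a compact semialgebraic set, with $f^{-1}(0)\neq\emptyset$. There are $L>0$ and $\theta\in(0,1]$ such that $\mathrm{dist}(x,f^{-1}(0))\le Lf(x)^\theta$ on that set.*

## 4. NO-REGRET DYNAMICS CONVERGING TO AN EXACT NASH EQUILIBRIUM

**THEOREM 3.** *Fix the strategy sets, a vanishing rate $\delta$, and for each player $i$ an experts algorithm with bound $B_i(T)\le K\sqrt T$, where $K\geq1$. There are learning rules and a constant $C$ such that the following hold for all cost functions.*

*i) Against arbitrary opponents, $\mathbb E[R_i(T)]\le B_i(T)+C$ for all $T$, and $\limsup_T R_i(T)/T\le0$ with probability 1.*

*ii) In self-play, on every path of play, every player has swap regret at most $r(T)+C$ for all $T$.*

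*iii) There is a best Nash equilibrium $x^*$ such that in self-play, with probability 1, $\|x^t-x^*\|\le C\delta(t)$ for all large $t$.*

For example, one may take $B_i(T)=\sqrt{T\log|S_i|}$. With two strategies one may take the minimax optimal anytime bound of [15], which is about $0.653\sqrt T$.

**COROLLARY 1.** *Let $f>0$ satisfy $f(T)/\log T\to\infty$. Property i) can be achieved together with almost sure convergence to a best Nash equilibrium and self-play swap regret at most $f(T)+O(1)$ on every path.*

The players reveal more and more digits of their costs, and compute from them target profiles that converge to $x^*$. They record the difference between realized and intended play in a public vector, the *ledger*, and shrink it by small perturbations. If bad luck makes the ledger too large, they play deterministically for a while. Their regret is therefore small on every path, so a player who sees large regret knows that someone has deviated.

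### 4.1 Parameters and targets

*Epoch $k$* consists of the rounds $2^k\le t<2^{k+1}$. We write $\delta_k,\psi_k,\lambda_k,r_k$ for values at $t=2^k$. Let $\gamma\in(0,1]$ be a constant, to be fixed in Section 4.6 in terms of $\delta$ and $K$. Set
$$\rho_k=\frac{\gamma r_k}{4\sqrt M},\qquad \eta_k=\frac{8\sqrt M}{\gamma}\,\delta_k^N,\qquad \beta_k=2\big(16M^{3/2}\eta_k\big)^{1/N}.$$
Thus $\eta_k\rho_k=2\lambda_k$, and $\beta_k$ is a constant multiple of $\delta_k$.

Since $r_k/k\to\infty$, we can choose nondecreasing positive integers $h_k\to\infty$ with $h_k=o(\log k)$ and $kh_k=o(r_k)$. Put
$$b_k=\sum_{j<k}h_j,\qquad w_k=\Big\lfloor\frac{2^{k-1}}{NMh_k}\Big\rfloor.$$
The quantity $2^k\eta_k^2$ is a constant multiple of $\psi_k^2=\Omega(\log^2k)$. Therefore
$$b_k/k\to\infty,\qquad b_{k+1}=o(r_k),\qquad w_k\eta_k^2/\log k\to\infty.\tag{2}$$

Fix $k_0$ so that the conditions of Definition 5 and (1) hold from $t=2^{k_0-1}$ on, and so that for $k\ge k_0-1$,
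$$\beta_k\le1\le\lambda_k,\quad b_k\ge2k,\quad w_k\eta_k\ge8,\quad M+NMb_{k+1}<2^k.$$
In particular $\eta_k\le\beta_k/16\le1/16$.

Expand each of the $NM$ costs $c_i(s)$ in binary, writing $1=0.11\ldots$. Let $g_k$ and $W_k$ be the gap and social cost of the game given by the first $b_k$ digits. With $\epsilon_k=2^{-b_k}$ we have $|g-g_k|\le\epsilon_k$ and $0\le W-W_k\le N\epsilon_k$. Let $\zeta_k=2^{-\sqrt{kb_k}}$, and define the nonempty compact sets
$$E_k=\{x:g_k(x)\le\epsilon_k\},\qquad F_k=\{x\in E_k:W_k(x)\le\min_{E_k}W_k+\zeta_k\}.$$

Let $z^0$ be the uniform profile, and let $z^k$ be a point of $F_k$ nearest to $z^{k-1}$. For $k\ge k_0-1$, the *target* $y^k$ is obtained from $z^k$ by moving every probability below $4^{-k}$ onto the same player's most likely strategy. It depends only on the first $b_k$ digits of the costs.

**LEMMA 1.** *We have $g(y^k)\le(2+2NM)4^{-k}$. Moreover, there is a best Nash equilibrium $x^*$ such that $\|y^k-x^*\|=O(4^{-k})$, and $y^k$ has the same support as $x^*$ for all large $k$.*

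PROOF. The first claim follows from $g(z^k)\le2\epsilon_k\le2\cdot4^{-k}$ and $\|y^k-z^k\|\le2NM4^{-k}$.

In the rest of this proof, constants may depend on the game. Let $X^*$ be the set of best equilibria and $W^*$ their social cost. Apply Theorem 2 to $g$ and to $g+\max(W-W^*,0)$, with a common exponent $\theta$.

Every point of $E_k$ is within $O(\epsilon_k^\theta)$ of $\mathrm{NE}$, so $\min_{E_k}W_k\ge W^*-O(\epsilon_k^\theta)$. Also $X^*\subseteq E_k$, and $W_k\le W^*$ on $X^*$. Since $\epsilon_k^\theta=o(\zeta_k)$ by (2), we get $X^*\subseteq F_k$ for large $k$.

On $F_k$ we have $g\le2\epsilon_k$ and $W\le W^*+\zeta_k+N\epsilon_k$. Hence, for large $k$,
$$\|z^{k+1}-z^k\|\le\mathrm{dist}(z^k,X^*)=O(\zeta_k^\theta)=O(8^{-k}).$$
So $z^k$ converges to some $x^*\in X^*$, with error $O(8^{-k})$. For large $k$, the probabilities below $4^{-k}$ are exactly those outside the support of $x^*$. □

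### 4.2 Three ways to play near a target

Fix an epoch and drop the index $k$. Let $U=\prod_iU_i$ be the support of $\pi_y$.

**Scripting.** Start with $D'=0\in\mathbb R^S$. In each round, play a pure profile $s$ minimizing $D'(s)$, and add $e_s-\pi_y$ to $D'$. The entries sum to zero, so the chosen entry is nonpositive, and no other entry increases. No entry ever exceeds 1, and thus $|D'|_1\le2M$ at all times.

**Balancing.** Independent players can push the joint counts against any imbalance.

**LEMMA 2.** *Suppose that $y_i(a)\ge\beta$ for all $i$ and all $a\in U_i$. Let $D\in\mathbb R^U$ have entries summing to zero. There is a mixed profile $x$ supported in $U$ with $\|x-y\|\le2N\beta$ and*
$$\langle D,\pi_x-\pi_y\rangle\le-16\eta|D|_2.$$

PROOF. Let $u_i$ be uniform on $U_i$. For $s\in U$, define the mixed profile $x(s)$ by $x_i(s)=y_i+\beta(e_{s_i}-u_i)$. The matrix with rows $\pi_{x(s)}$ is $Q=\bigotimes_iQ_i$, where $Q_i=\beta I+\mathbf 1v_i^\top$ and $v_i=y_i-\beta u_i\ge0$.

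The entries of $v_i$ sum to $1-\beta$, so $Q_i^{-1}=\beta^{-1}(I-\mathbf 1v_i^\top)$. Hence the absolute row sums of $Q^{-1}$ are at most $(2/\beta)^N$.

Put $m=\langle D,\pi_y\rangle$ and $G=Q(D-m\mathbf 1)$, so that $G(s)=\langle D,\pi_{x(s)}-\pi_y\rangle$. Since $D$ is orthogonal to $\mathbf 1$,
$$|G|_\infty\ge(\beta/2)^N|D-m\mathbf 1|_\infty\ge(\beta/2)^N|D|_2/\sqrt M=16M\eta|D|_2.$$
The rows of $Q$ average to $\pi_y$, so the entries of $G$ sum to zero. Thus $\min_sG(s)\le-|G|_\infty/M$. Take $x=x(s)$ for a minimizing $s$. □

**Talking.** Player $j$ sends one digit in a *window* of $w$ rounds, during which the others play $y_{-j}$. Let $a$ be her least likely strategy under $y_j$, and let $p=y_j(a)\le1/2$. Set $n=1$ if $p=0$, and $n=\lceil w(p+\eta/4)\rceil$ otherwise. The digit is read as 1 if she plays $a$ at least $n$ times in the window, and as 0 otherwise.

- To send 0, she plays $y_j$. However, if $p>0$ and she has already played $a$ exactly $n-1$ times, she *overrides* this and plays a fixed strategy other than $a$.
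- To send 1, she plays $(1-\eta)y_j+\eta e_a$ until she has played $a$ $n$ times, and $y_j$ afterwards. However, if every remaining round is needed to reach $n$, she *overrides* this and plays $a$.

**LEMMA 3.** *A completed window is always read correctly. A window contains at most one round with $s^t\notin U$, and it contains an override with probability at most $2e^{-w\eta^2/32}$. In a round without an override, the vector $\Delta=(e_{s^t}-\pi_y)\mathbf 1\{s^t\in U\}$ has conditional mean of Euclidean norm at most $2\eta$.*

PROOF. Since $1\le n\le w$, the overrides force a correct reading. Play leaves $U$ only if $p=0$ and the digit is 1, and then only once.

Sample in advance $w$ independent draws from the distribution with which the sender starts. If the digit is 0, an override requires at least $n-1\ge wp+w\eta/8$ of them to equal $a$. If the digit is 1, each draw equals $a$ with probability $q\ge p+\eta/2$, and an override requires at most $n\le wq-w\eta/8$ of them to equal $a$. Both estimates use $w\eta\ge8$. Theorem 1 gives the probability bound.

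Without an override, the law of $s^t$ is $\pi_y$, or a mixture that gives $\pi_y$ weight $1-\eta$. The last claim follows because $\Delta$ has mean zero under $\pi_y$ and $|\Delta|_2\le\sqrt2$. □

### 4.3 The protocol

A player *broadcasts* a digit in one round by playing her first strategy for 0 and her second for 1, while the others play their first strategies.

Before epoch $k_0$, the players tour all of $S$ in a fixed order, so each learns her own cost function. They then broadcast the first $b_{k_0}$ digits of all costs. They play their first strategies in any remaining rounds.

Each epoch $k\ge k_0$ is either *random* or *scripted*. At most one ledger is open at any time, and initially none is. Epoch $k$ is random exactly when both of the following hold:

(a) $r_k\ge3r_j$ for every earlier epoch $j$ in which a ledger was closed;

(b) $y^k$ and $y^{k-1}$ have the same support, and all positive probabilities in $y^k$ are at least $\beta_k$.

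In a **scripted epoch**, the players close the open ledger, if there is one. They broadcast digits $b_{k-1}+1,\dots,b_{k+1}$ of all costs, and script $y^k$ for the rest of the epoch.

In a **random epoch**, the players continue the open ledger $D$, or open a new one with $D=0$. Rounds come in pairs, a talk round followed by a balance round.

- The talk rounds are grouped into $NMh_k$ windows of length $w_k$, which carry digits $b_k+1,\dots,b_{k+1}$ of all costs. In leftover talk rounds the players use $y^k$.
- In a balance round they use the profile that Lemma 2 gives for the current $D$.
- After each round with $s^t\in U$, they add $e_{s^t}-\pi_{y^k}$ to $D$. If now $|D|_2>\rho_k$, the epoch is *aborted*: they close the ledger and script $y^k$ for the rest of the epoch.

We check that this is well defined. By (a) and $r_{k+1}\le2r_k$, an aborted epoch is followed by a scripted one, which resends the missing digits. By induction, the first $b_k$ digits are public whenever $y^k$ is needed, including when (a) holds and (b) must be tested. By (b), an open ledger is supported on $U$, and its entries sum to zero. So Lemma 2 applies.

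The protocol is also defined against arbitrary opponents. A cost missed during the tour is taken to be 0, and in a broadcast any strategy other than the first is read as 1. Any strings of digits describe some game, and so determine targets.

### 4.4 Regret in self-play

**LEMMA 4.** *There is a constant $C_0\geq0$, independent of the costs, such that if all players follow the protocol, their swap regrets are at most $\gamma r(T)+C_0$ for all $T$ on every path.*

PROOF. Fix $i$ and $\phi:S_i\to S_i$, and let $f(s)=c_i(s)-c_i(\phi(s_i),s_{-i})\in[-1,1]$. Then $\langle f,\pi_y\rangle\le g(y)$ for every mixed profile $y$. The rounds before epoch $k_0$ contribute at most $2^{k_0}$ to $\sum_{t\le T}f(s^t)$. Now let $T$ lie in epoch $k\geq k_0$.

From epoch $k_0$ on, there are at most $2NMb_{k+1}$ broadcast rounds and at most $NMb_{k+1}$ talk rounds outside the support. Each contributes at most 1.

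Every other round is recorded in a ledger or in a scripting vector $D'$. For such a round in epoch $j$, write
$$f(s^t)=\langle f,\pi_{y^j}\rangle+\langle f,e_{s^t}-\pi_{y^j}\rangle.$$
By Lemma 1, the first terms sum to at most $\sum_j2^j(2+2NM)4^{-j}=O(1)$. The second terms sum to at most the total $\ell_1$ norm of all ledgers and scripting vectors.

There is at most one scripting vector per epoch, so these contribute at most $2Mk$. A ledger closed in epoch $j$ has Euclidean norm at most $\rho_j+\sqrt2$. By (a), $\rho_j$ at least triples from one closing to the next. The open ledger has norm at most $\rho_k$. So the ledgers contribute at most
$$\sqrt M\big(\tfrac32\rho_k+\sqrt2k+\rho_k\big)=\tfrac58\gamma r_k+O(k).$$
The total is $\frac58\gamma r_k+O(b_{k+1})$, uniformly in the costs. We conclude by (2) and $r_k\le r(T)$. □

### 4.5 Convergence in self-play

**LEMMA 5.** *If all players follow the protocol, then with probability 1 all but finitely many epochs are random, are not aborted, and contain no override.*

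PROOF. By Lemma 3, epoch $k$ contains an override with probability at most $2NMh_ke^{-w_k\eta_k^2/32}$. This is summable by (2). By Borel–Cantelli, there are almost surely finitely many overrides.

*Drift in one round.* Set $D=0$ when no ledger is open. In epoch $k$, with $\eta=\eta_k$, define
$$Z=\sqrt{1+\eta^2|D|_2^2},\qquad V=e^Z.$$
Let $\Delta$ be the increment of $D$ in one round. Let $Z'$ and $V'$ be the new values, before any closing. Since $|\Delta|_2^2\le2$, we have $|Z'-Z|\le\sqrt2\eta\le1$ and
$$Z'-Z\le\frac{Z'^2-Z^2}{2Z}\le\frac{\eta^2(\langle D,\Delta\rangle+1)}{Z}.$$
Using $e^u\le1+u+u^2$ for $|u|\le1$, and conditioning on the past,
$$\mathbb E[V']\le V\big(1+3\eta^2+\eta^2\langle D,\mathbb E\Delta\rangle/Z\big).$$
In a talk round without an override, Lemma 3 and $\eta|D|_2\le Z$ give
$$\mathbb E[V']\le(1+5\eta^2)V.\tag{3}$$
In a balance round,
$$\mathbb E[V']\le(1-8\eta^2)V+55\eta^2.\tag{4}$$
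Indeed, if $\eta|D|_2\ge1$, then Lemma 2 gives $\langle D,\mathbb E\Delta\rangle/Z\le-16/\sqrt2<-11$. Otherwise $V<5$ and $\mathbb E[V']\le(1+3\eta^2)V$.

When no ledger is open, $V'=V=e$ and both (3) and (4) hold. We may therefore treat every epoch as a sequence of pairs. At a change of epoch $V$ cannot increase, because $\eta_k$ is nonincreasing. An abort lowers $V$ by at least
$$J_k=e^{\eta_k\rho_k}-e=(\psi_k^2\,k\log2)^2-e>0.$$

*Aborts.* Fix $k'\ge k_0$. Let $I_t$ be the indicator that no override occurs in rounds $2^{k'},\dots,t$. It is nonincreasing in $t$, and it is determined before the draws of round $t$.

Consider a pair of rounds in epoch $k\ge k'$. Let $v$ and $v^+$ be the expectations of $IV$ before and after the pair, closings included. Let $p$ be the probability that an abort occurs in a round $t$ of the pair with $I_t=1$. Apply (3) and then (4), subtracting the drop caused by an abort. Since $1-8\eta_k^2\ge1/2$, we obtain
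$$v^++\tfrac12J_kp\le(1-3\eta_k^2)v+55\eta_k^2.\tag{5}$$
It follows that $v$ never exceeds $\bar v$, the maximum of 19 and its finite value at the start of epoch $k'$.

Now sum (5) over the $2^{k-1}$ pairs of epoch $k$. The probability of an abort in this epoch with $I_t=1$ is at most
$$\frac{2\,(\bar v+55\cdot2^{k-1}\eta_k^2)}{J_k}=O\Big(\frac{\psi_k^2}{\psi_k^4k^2}\Big)=O(k^{-2}).$$
So there are almost surely finitely many aborts on the event that no override occurs from epoch $k'$ on. The union of these events over $k'$ has probability 1.

*Scripted epochs.* By Lemma 1 and $\beta_k\to0$, condition (b) holds for all large $k$. From then on, a random epoch that is not aborted is followed by another random epoch, because (a) remains true. A run of scripted epochs closes at most one ledger, and $r_k\to\infty$, so every such run ends. Hence all late epochs are random. □

### 4.6 Regret against arbitrary opponents

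A player who abandons the protocol at time $\tau$ may carry regret $\gamma r(\tau)+O(1)$. She recovers it by first feeding her experts algorithm a fictitious history on which it does worse than every strategy. The algorithm's guarantee then obliges it to make up that deficit in the real rounds.

**LEMMA 6.** *For every $K\geq1$ there are $\kappa>0$ and $\tau_0$ with the following property. For every experts algorithm with bound $K\sqrt T$ and every $\tau\ge\tau_0$, there is a loss sequence of length $\tau$ such that*
$$\sum_{t\le\tau}\big[\langle p^t,\ell^t\rangle-\ell^t(a)\big]\ge\kappa\sqrt\tau\qquad\text{for every strategy }a.$$

PROOF. For signs $\xi_t=\pm1$, give the first strategy loss $(1-\xi_t)/2$ and all others loss $(1+\xi_t)/2$. Put $X_t=\sum_{u\le t}\xi_u$ and $Y_t=\sum_{u\le t}(2p^u(1)-1)\xi_u$. The algorithm's total loss is $(t-Y_t)/2$, and the strategies have total losses $(t\pm X_t)/2$.

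Let $m\ge0$ be the maximum of $(-Y_t-|X_t|)/2$ over all sign sequences of length $0\le t\le\tau$. We can pad a sequence with zero loss vectors, so it suffices to prove $m\ge\kappa\sqrt\tau$. The regret bound and the definition of $m$ give, for $t\le\tau$,
$$Y_t\ge|X_t|-2K\sqrt t,\qquad Y_t\ge-|X_t|-2m.\tag{6}$$

Let the signs be independent and uniform, so that $X$ and $Y$ are martingales. For an integer $J$ chosen below, put $t_0=\lfloor2^{-J}\tau\rfloor$ and $t_j=2^jt_0$. Let $\sigma$ be the first $t\ge t_0$ with $X_t=0$ or $|X_t|\ge4K\sqrt t$. Define $q_j=\mathbb E[|X_{t_j}|\mathbf 1\{\sigma>t_j\}]$.

We claim that $q_{j+1}\le(1-\alpha)q_j$ for some $\alpha=\alpha(K)\in(0,1)$, once $t_0$ is large. Condition on a history with $\sigma>t=t_j$ and $|X_t|=x$. Let $\hat X$ be the value of $|X|$ at time $2t$ if it is absorbed at zero after time $t$. Then $\mathbb E\hat X=x$. On $\{\sigma>2t\}$ we have $|X_{2t}|=\hat X<L:=\lceil6K\sqrt t\rceil$. By the reflection principle,
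$$\mathbb P(\hat X\ge L)=\mathbb P(L-x\le X_{2t}-X_t<L+x).$$
This interval contains $x$ integers with the parity of $t$, all of size at most $11K\sqrt t$. By Stirling's formula, each has probability at least $\alpha/\sqrt t$ for large $t$. Hence $\mathbb E[\hat X\mathbf 1\{\hat X<L\}]\le x-\alpha x$, which proves the claim.

Choose $J$ with $(1-\alpha)^J\le1/6$. Put $\mu=\mathbb E|X_{t_0}|$ and $\nu=\min(\sigma,t_J)$. Then $q_J\le\mu/6$. Optional stopping gives $\mathbb E|X_\nu|=\mu$ and $\mathbb EY_\nu=0$.

By (6), $Y_\nu\ge|X_\nu|/2-2m$ if $\sigma\le t_J$, and $Y_\nu\ge-|X_\nu|-2m$ otherwise. Taking expectations,
$$0\ge(\mu-q_J)/2-q_J-2m\ge\mu/4-2m.$$
Finally, $\mu\ge\sqrt{t_0/3}$ by Hölder's inequality and $\mathbb EX_{t_0}^4\le3t_0^2$. Thus $m\ge\mu/8\ge\kappa\sqrt\tau$ for a suitable $\kappa=\kappa(K)$. □

PROOF OF THEOREM 3. Since $r(t)=O(\sqrt t)$, we can fix $\gamma\in(0,1]$ with $\gamma r(t)\le\kappa\sqrt t$ for large $t$. Put $H(t)=\kappa\sqrt t$ for $t\ge\tau_0$, and $H(t)=0$ otherwise. Then
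$$C_1=\sup_t\,[\gamma r(t)+C_0+1-H(t)]<\infty.$$

Player $i$ follows the protocol until the first time $\tau$ with $R_i(\tau)>\gamma r(\tau)+C_0$. She then feeds her experts algorithm the sequence of length $\tau$ from Lemma 6, or $\tau$ zero vectors if $\tau<\tau_0$. From then on she plays its output $p^t$ and feeds it her true cost vectors $\ell^t$.

By Lemma 4, nobody switches in self-play, and ii) follows. By Lemma 5, almost surely $\|x^t-y^k\|\le2N\beta_k$ throughout every late epoch $k$. By (1), $\beta_k$ is at most a fixed multiple of $\delta(t)$ in that epoch. By Lemma 1, $\|y^k-x^*\|=O(t^{-2})=o(\delta(t))$. This proves iii).

For i), define
$$\Xi_T=\sum_{t\le T}\mathbf 1\{t>\tau\}\big[c_i(s^t)-\langle p^t,\ell^t\rangle\big].$$
This is a martingale with bounded increments. We show that, on every path,
$$R_i(T)\le B_i(T)+C_1+\Xi_T.\tag{7}$$

Suppose that $T\ge\tau$. Apply the algorithm's guarantee to the fictitious rounds followed by the real ones. For every $a$ it gives
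$$\sum_{\tau<t\le T}[\langle p^t,\ell^t\rangle-\ell^t(a)]\le B_i(T)-H(\tau).$$
Regret grows by at most 1 per round, so $R_i(\tau)\le\gamma r(\tau)+C_0+1\le H(\tau)+C_1$. Adding the two bounds gives (7).

If $T<\tau$, then $\Xi_T=0$ and $R_i(T)\le H(T)+C_1$. The guarantee on the fictitious sequence of length $T$ shows that $H(T)\le B_i(T)$, so (7) holds again.

Since $\mathbb E\Xi_T=0$, and $\Xi_T/T\to0$ almost surely, (7) proves i). □

PROOF OF COROLLARY 1. Extend $f$ to real arguments by rounding down, and put
$$u(t)=\min\Big\{1,\ \sup_{s\ge t}\max\Big(\frac{2\log s}{f(s)},s^{-1/4}\Big)\Big\},\qquad\delta(t)^N=\sup_{1\le s\le t}u(s)\sqrt{s/t}.$$
Both $u$ and $\delta$ are nonincreasing and tend to 0. The function $\psi$ is nondecreasing and at least $t^{1/4}$. So $\delta$ is a vanishing rate. For large $t$ we have $r(t)\le2\log t/u(t)\le f(t)$. Apply Theorem 3. □

## 5. THE REGRET THAT CONVERGENCE REQUIRES

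We now show that the function $r$ in Theorem 3 has the optimal order. Write $R(T)=\max_iR_i(T)$.

**THEOREM 4.** *For every $N\ge2$ there are an $N$-player game and a constant $c>0$ with the following property. Take any learning rules, possibly designed for this game, and any rate with $\delta(t)\le1/2$ for large $t$. With probability 1,*
$$\mathrm{dist}(x^t,\mathrm{NE})\le\delta(t)\text{ for all large }t\quad\Longrightarrow\quad\limsup_{T\to\infty}\frac{R(T)}{r(T)}\ge c.$$

Multiplying a rate by a constant $A>0$ multiplies $r$ by $(1+o(1))A^{-N}$. So for a vanishing rate, distance $O(\delta)$ rules out regret $o(r)$, and regret $O(r)$ rules out distance $o(\delta)$.

The constant rates $\delta=1/n$ have $r(T)\sim n^N\log T$. Letting $n\to\infty$ shows that, almost surely, **convergence to the set of equilibria forces $\limsup_TR(T)/\log T=\infty$** in this game. Thus Corollary 1 is tight.

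PROOF. *The game.* Each player $i$ chooses a sign $\xi_i$, and possibly some further signs. Let $P=\prod_i\xi_i$, and let $P_t$ be its value in round $t$. We construct costs such that
$$\mathbb E\xi_i=0\ \text{ for all $i$ in every equilibrium},\qquad\Big|\sum_{t\le T}P_t\Big|\le3N\,R(T).\tag{8}$$
An affine rescaling puts the costs in $[0,1]$ and changes only the constant.

For $N=2$, take matching pennies, $c_1=P=-c_2$. Its unique equilibrium is uniform. Also $R_1(T)\ge\sum_tP_t$ and $R_2(T)\ge-\sum_tP_t$, so (8) holds.

For $N\ge3$, player 2 also chooses signs $u_i$ for all $i\ne2$, and player 3 also chooses signs $v,v'$. Let
$$c_1=P+u_1\xi_1,\qquad c_3=u_3\xi_3+v\xi_2+\tfrac12v'u_1\xi_1,$$
$$c_i=u_i\xi_i\quad(i\ge4),\qquad c_2=-\sum_{i\ne2}c_i.$$
Each $c_i$ is a linear form in player $i$'s own signs, with coefficients determined by the other players.

Write $[F]=\sum_{t\le T}F(s^t)$. Let $\Lambda_i$ be the sum of $|[F]|$ over the coefficients $F$ of player $i$'s form. Then $R_i(T)=[c_i]+\Lambda_i$. The costs sum to zero, so $\sum_i\Lambda_i\le NR(T)$. Also $[c_i]\le R(T)$ for every $i$, which gives $|[c_1]|\le NR(T)$. The coefficient of $v'$ in $c_3$ gives $|[u_1\xi_1]|\le2\Lambda_3\le2NR(T)$. Hence $|[P]|\le3NR(T)$.

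Repeat this calculation with the expectation under an equilibrium in place of $[\cdot]$. All regrets are now zero, so every coefficient has mean zero. The coefficient of $v$ in $c_3$ gives $\mathbb E\xi_2=0$. The coefficients of the $u_i$ in $c_2$ give $\mathbb E\xi_i=0$ for $i\ge3$, and $\mathbb E\xi_1\cdot(1+\frac12\mathbb Ev')=0$. This proves (8).

*A coupling.* Let $\mu_t$ be the mean of $P_t$ given the past. The players draw independently, so (8) gives $|\mu_t|\le\mathrm{dist}(x^t,\mathrm{NE})^N$.

Realize the play with independent uniform variables $\omega_t\in[0,1]$. Set $P_t=1$ exactly when $\omega_t\le(1+\mu_t)/2$, and then draw $s^t$ conditionally on $P_t$. For $t$ in a late epoch $k$, put $d=\delta_k^N\le1/2$. Let $Q_t=1$ if $\omega_t\le(1-d)/2$, and $Q_t=-1$ otherwise. The $Q_t$ are independent with mean $-d$. On the event in the theorem, $P_t\ge Q_t$ for all large $t$.

*Unlucky blocks.* Divide epoch $k$ into blocks of length $l=\lfloor\lambda_k/(8d^2)\rfloor$, discarding any remainder. Since $\psi_k^2/\lambda_k\to\infty$, there are at least $4\psi_k^2/\lambda_k$ blocks for large $k$. Call a block *unlucky* if the sum $\Sigma$ of its $Q_t$ is at least $dl/2$.

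Compare with independent signs of mean $+d$. Under that law, Chebyshev's inequality puts $\Sigma$ in $[dl/2,3dl/2]$ with probability at least $1-4/(d^2l)$, which is at least $1/2$ for large $k$. On this event, the likelihood ratio of the true law to the comparison law is
$$\Big(\frac{1-d}{1+d}\Big)^{\Sigma}\ge e^{-(8d/3)(3dl/2)}=e^{-4d^2l}\ge e^{-\lambda_k/2}.$$
So a block is unlucky with probability at least $\frac12e^{-\lambda_k/2}\ge1/(2\psi_k\sqrt k)$.

Summed over the blocks of epoch $k$, these probabilities give at least $2\psi_k/(\lambda_k\sqrt k)=\Omega(k^{-1/2})$. The blocks are independent. By the second Borel–Cantelli lemma, infinitely many of them are unlucky almost surely.

On the event in the theorem, the $P_t$ of a late unlucky block sum to at least $dl/2\ge r_k/17$. At one of the two ends $T$ of that block,
$$\Big|\sum_{t\le T}P_t\Big|\ge\frac{r_k}{34}\ge\frac{r(T)}{68},$$
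by (1). Together with (8), this proves the theorem. □

## 6. CONCLUSION

Convergence to an exact best Nash equilibrium adds only a constant to the worst-case regret bound of an $O(\sqrt T)$ experts algorithm. In self-play, convergence at rate $\delta$ costs regret of order $\delta^{-N}\log(T\delta^{2N}\log T)$ in the worst game, and this order can be guaranteed on every path in every game. The exponent $N$ appears because independent players who each move by $\delta$ can shift an $N$-way correlation by only $\delta^N$.

As in [18], the dynamics are not efficient. The constants grow with the number of strategy profiles, and the time from which the convergence bound holds depends on the game and on the path. A player who detects a deviation also never returns to the protocol. We leave open whether the additive constant can be kept by dynamics that converge after every finite history.
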